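# The Kiefer–Wolfowitz Theorem for Every Concave Distribution Function, and Uniform Validity of a Test of Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the supremum distance $D_n$ between the empirical distribution function and its least concave majorant for every continuous concave distribution function $F$ on the half line. No smoothness, curvature or tail condition is imposed. A deterministic functional $R_n(s)$ of $F$ bounds the quantiles of $D_n$ from both sides in finite samples. It gives an exact law of the iterated logarithm, $\limsup D_n/R_n(1/\log n)=1$ almost surely, and a lower law of Chung's type. It follows that the rate $(\log n/n)^{2/3}$ of Kiefer and Wolfowitz holds if and only if their curvature condition holds almost everywhere. For $\tau>0$, the rate $(\log n/n)^{2/(2\tau+3)}$ of Fang (2019) improves to $(\log\log n/n)^{(\tau+2)/(2\tau+3)}$, which is optimal under the same assumptions. We also treat non-concave $F$, and show that Fang's supremum test controls size uniformly over the whole null.

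**MSC subject classifications:** 62G05, 62G10, 62G20, 60F15.

**Keywords:** Grenander estimator, Kiefer–Wolfowitz theorem, least concave majorant, law of the iterated logarithm, test of concavity.

## 1. Introduction

Consider independent nonnegative observations $X_1,X_2,\ldots$ from a concave distribution function $F$ with density $f$. By Grenander (1956), the likelihood is maximized over concave distribution functions by $\hat{\mathbb F}_n$, the least concave majorant of the empirical distribution function $\mathbb F_n$. We study
$$D_n\equiv\|\hat{\mathbb F}_n-\mathbb F_n\|_\infty,$$
first as an approximation error and then as a test statistic.

Our starting point is the following pair of results. Part (i) is due to Kiefer and Wolfowitz (1976), in the form given by Balabdaoui and Wellner (2007). Part (ii) is Theorem 2.1 of Fang (2019).

**Theorem 1.1.** *Let $F$ be concave with $F(0)=0$.*

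*(i) Suppose $F$ has bounded support, on which it is twice continuously differentiable with $\inf(-f'/f^2)>0$ and $\sup(-f')/\inf f^2<\infty$. Then $D_n=O((\log n/n)^{2/3})$ almost surely.*

*(ii) Suppose $F$ is strictly concave and twice continuously differentiable on $[0,\infty)$, that $\int_0^\infty|f'|^{1/2}<\infty$, and that for some $\tau\ge0$,*
$$\bar\beta(\epsilon)\equiv\inf_{0\le x\le F^{-1}(1-\epsilon)}\frac{-f'(x)}{f^2(x)}\asymp\epsilon^\tau\quad\text{as }\epsilon\downarrow0 .$$
*Then $D_n=O((\log n/n)^{2/(2\tau+3)})$ almost surely.*

Fang also allows $\tau\in(-1,0)$, but this case is empty because $\bar\beta$ is nondecreasing.

Theorem 1.1 gives upper bounds for smooth $F$. Our first group of results gives matching upper and lower bounds for all $F$, with the exact constant in the almost sure upper limit. In particular, among the hypotheses of (i) only the lower bound on $-f'/f^2$ is needed, and that bound is necessary. The correct exponent in (ii) is $(\tau+2)/(2\tau+3)$. It exceeds $1/2$ for every $\tau$, whereas (ii) gives $D_n=o(n^{-1/2})$ only for $\tau<1/2$.

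Our second group of results concerns Fang's bootstrap test based on $\sqrt nD_n$. Under a logarithmic strengthening of the condition on its step size, we prove size control uniformly over all concave $F$. For pointwise size control, one of its two tuning parameters can be dropped.

The closest earlier work on the order of $D_n$ assumes a compact interval and a continuous derivative $f'$ bounded away from zero. In that setting Durot and Tocquet (2003) show that $(\log n/n)^{2/3}$ is the exact order in regression, and Durot and Lopuhaä (2014) prove the upper bound in a large class of models. Kulikov and Lopuhaä (2008) and Lopuhaä and Musta (2018) obtain limit laws for $L^p$ distances. Without smoothness, the results of Beare and Fang (2017) give the weak limit of $\sqrt nD_n$, but this limit is zero under strict concavity and so gives no rate. For the Grenander density estimator at a fixed point, Cator (2011) gives rates without smoothness, and Dümbgen, Wellner and Wolff (2016) prove a law of the iterated logarithm. Our functional is in the spirit of Cator's implicitly defined rates.

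We use the following notation. For bounded $g$ on $\mathbf R_+\equiv[0,\infty)$, let $\mathcal Mg$ be its least concave majorant and $\phi(g)\equiv\|\mathcal Mg-g\|_\infty$, so that $D_n=\phi(\mathbb F_n)$. We write $\mu$ for the probability measure of $F$, and $\operatorname{osc}_Ig\equiv\sup_Ig-\inf_Ig$. Intervals are called disjoint if their interiors are. Positive constants $c,C$ may change from line to line, and are absolute unless a dependence is indicated.

Section 2 states the results on $D_n$, Section 3 treats the test, and Section 4 concludes. The proofs are in Appendix A.

## 2. The Kiefer–Wolfowitz Theorems

The main theorems need only the following assumption.

**Assumption 2.1.** $X_1,X_2,\ldots$ are i.i.d. with a distribution function $F$ that is concave on $\mathbf R_+$ and satisfies $F(0)=0$.

Thus $f$ may be unbounded, discontinuous or constant on intervals, and its support may be unbounded.

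A *triple* is $T=(x,y,z)$ with $0\le x<y<z<\infty$. Its *span* is $[x,z]$, and triples are disjoint if their spans are. With $\lambda\equiv(z-y)/(z-x)$, put
$$\ell_T(g)\equiv\lambda g(x)+(1-\lambda)g(z)-g(y).$$
Since $\mathcal Mg$ is the upper envelope of the chords of $g$,
$$\phi(g)=\sup_T\ell_T(g).\tag{2.1}$$
(The supremum is nonnegative because $g$ is bounded.) Define
$$d(T)\equiv-\ell_T(F)\ge0,\qquad v(T)\equiv\lambda^2\mu([x,y])+(1-\lambda)^2\mu([y,z]).$$
Here $d(T)$ measures the concavity of $F$ across $T$, and $v(T)$ is the variance of $\ell_T(W\circ F)$ for a Brownian motion $W$.

**Definition 2.1.** For integers $k\ge1$ and real $t,n,s>0$, let
$$\rho_k(t)\equiv\sup_{T_1,\ldots,T_k\text{ disjoint}}\ \min_{i\le k}\big\{t\sqrt{v(T_i)}-d(T_i)\big\},\qquad R_n(s)\equiv\sup_{k\ge1}\rho_k\Big(\sqrt{\tfrac2n\log(1+k/s)}\Big).$$

A simpler functional suffices for computing orders of magnitude. For a compact interval $I$, let $\delta(I)$ be the largest vertical distance between $F$ and its chord over $I$. Call $I$ *$\epsilon$-flat* if $\delta(I)\le\epsilon$. Let $\omega_k(\epsilon)$ be the supremum of $\min_i\mu(I_i)$ over $k$ disjoint $\epsilon$-flat intervals, and set
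$$r_n(s)\equiv\sup\{\epsilon>0:\ n\epsilon^2\le\omega_k(\epsilon)\log(1+k/s)\text{ for some }k\ge1\}.$$

**Lemma 2.1.** *Under Assumption 2.1:*

*(i) $0<R_n(s)\le\{2\log(1+1/s)/n\}^{1/2}$.*

*(ii) If $A>0$ and $\log(1+k/s')/n'\le A\log(1+k/s)/n$ for all $k$, then $R_{n'}(s')\le\max(A^{1/2},A^{50})R_n(s)$.*

*(iii) $R_{16n}(s)\le r_n(s)\le R_{n/9}(s)$. Hence $cR_n(s)\le r_n(s)\le CR_n(s)$.*

The first theorem says that $R_n(s)$ acts as the $e^{-s}$-quantile of $D_n$.

**Theorem 2.1.** *Let Assumption 2.1 hold and $\eta\in(0,1)$. There are constants $c_\eta,C_\eta$, depending only on $\eta$, such that for all $n\ge2$ and $s>0$,*
$$P\Big(D_n>(1+\eta)R_n(s)+C\frac{\log n}n\Big)\le C_\eta(s+n^{-2}),\tag{2.2}$$
$$P\Big(D_n<(1-\eta)R_n(s)-C\frac{\log n}n\Big)\le e^{-c_\eta s}+C_\eta n^{-2}.\tag{2.3}$$
*Moreover, $cR_n(1)\le ED_n+\log n/n\le CR_n(1)$.*

None of the constants depends on $F$. For fixed $F$ and $s\le\log n$, the term $\log n/n$ is negligible against $R_n(s)$ by Lemma A.2. Our main result describes the almost sure behavior.

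**Theorem 2.2.** *Under Assumption 2.1, almost surely,*
$$\limsup_{n\to\infty}\frac{D_n}{R_n(1/\log n)}=1\qquad\text{and}\qquad c\le\liminf_{n\to\infty}\frac{D_n}{R_n(\log\log n)}\le C.$$

Two ingredients allow us to drop all regularity conditions. First, we replace the equal-probability grid of Kiefer and Wolfowitz by one on whose cells $\delta$ is constant. Adapting knots to the function is familiar from spline approximation (Burchard, 1974), a theory on which Fang also draws. On this grid the majorant is local for deterministic reasons, which takes the place of the localization lemmas of Durot and Tocquet (2003) and Durot and Lopuhaä (2014). Second, the definition of $R_n(s)$ limits the number of disjoint triples that have a given chance of producing a large gap. We turn this packing bound into a covering bound accurate enough to give the constant one.

To compare with Theorem 1.1, take $f$ to be the right derivative of $F$, and let $\Lambda(u)\equiv-\log f(F^{-1}(u))$ for $0<u<1$. This function is nondecreasing, so $\beta\equiv\Lambda'$ exists almost everywhere. For smooth $F$ we have $\beta(F(x))=-f'(x)/f^2(x)$. Put $\beta_*\equiv\operatorname{ess\,inf}\beta\in[0,\infty)$.

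**Corollary 2.1.** *Under Assumption 2.1, with $0^{-1/3}\equiv\infty$, almost surely*
$$c\beta_*^{-1/3}\le\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/3}D_n\le\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/3}D_n\le C\beta_*^{-1/3}.$$

So the Kiefer–Wolfowitz rate holds if and only if $\beta_*>0$, and no $F$ satisfying Assumption 2.1 has a faster rate. We turn to vanishing curvature.

**Corollary 2.2.** *Let Assumption 2.1 hold, let $\tau>0$, and put $\gamma\equiv(\tau+2)/(2\tau+3)$.*

*(i) If $\beta(u)\ge b|u-u_0|^\tau$ almost everywhere, for some $b>0$ and $u_0\in[0,1]$, then*
$$\limsup_{n\to\infty}n^\gamma ED_n,\qquad\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^\gamma D_n,\qquad\liminf_{n\to\infty}n^\gamma(\log\log n)^{\frac\tau{2\tau+3}}D_n$$
*are almost surely finite.*

*(ii) Suppose in addition that, for some $b'>0$ and all small $w$, $\Lambda$ is Lipschitz with constant $b'w^\tau$ on some compact subinterval of $(0,1)$ of length $w$. Then all three quantities are almost surely positive.*

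*(iii) Every $F$ as in Theorem 1.1(ii) with this $\tau$ satisfies the hypothesis of (i), and some such $F$ also satisfies that of (ii).*

For example, when $\tau=1$ the bound $(\log n/n)^{2/5}$ becomes $(\log\log n/n)^{3/5}$. The half-normal law used in Fang's simulations has $f'(0)=0$, so Theorem 1.1 does not cover it. It satisfies (i) and (ii) with $u_0=0$ and $\tau=1$, so its exponent is exactly $3/5$.

Finally, we allow the sampling law to be non-concave.

**Theorem 2.3.** *(i) Let the sample be i.i.d. from any distribution function $G$ with $G(0)=0$, and compute $R_n$ from $F=\mathcal MG$. Then for all $n\ge2$,*
$$c\{\phi(G)+R_n(1)\}\le ED_n+\frac{\log n}n\le C\{\phi(G)+R_n(1)\}.$$

*(ii) Let $F$ be as in Assumption 2.1, and let the $n$th sample be i.i.d. from a law $\mu_n$ on $\mathbf R_+$ with $\int(\sqrt{\mathrm d\mu_n}-\sqrt{\mathrm d\mu})^2=O(\log n/n)$. Then $D_n=O(R_n(1/n))$ almost surely, whatever the dependence between samples.*

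Under the hypotheses of Theorem 1.1(ii), the proofs of the corollaries give $R_n(1/n)=O((\log n/n)^{(\tau+2)/(2\tau+3)})$. Part (ii) therefore improves the rate in Theorem 2.2 of Fang (2019) when $\tau>0$. It also allows larger perturbations than the differentiable paths used there, for which the integral is $O(1/n)$.

## 3. Testing Concavity

### 3.1. The Test Statistic and the Critical Values

Let $\mathcal F$ be the set of all $F$ allowed by Assumption 2.1. Fang's supremum test of the hypothesis $F\in\mathcal F$ uses the statistic $\sqrt nD_n$ and the rescaled bootstrap of Dümbgen (1993).

Let $\mathbb F_n^*$ be the empirical distribution function of $n$ independent draws from $\mathbb F_n$, and let $\mathbb G_n^*\equiv\sqrt n(\mathbb F_n^*-\mathbb F_n)$. For a step size $t_n>0$ and $\alpha\in(0,1)$, let $\hat c_{1-\alpha}^*$ be the conditional $(1-\alpha)$-quantile, given the data, of
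$$\Gamma_n^*\equiv\Big\|\frac{\mathcal M(\mathbb F_n+t_n\mathbb G_n^*)-\mathcal M\mathbb F_n}{t_n}-\mathbb G_n^*\Big\|_\infty.$$
The test rejects if $\sqrt nD_n>\max(\kappa_n,\hat c_{1-\alpha}^*)$. The threshold $\kappa_n$ tends to zero more slowly than $n^{-1/6}(\log n)^{2/3}$.

For strictly concave $F$, Fang's proof of size control shows that the statistic falls below $\kappa_n$. Outside the assumptions made there, this can fail. For the half-normal law, Corollary 2.2 gives $\sqrt nD_n=n^{-1/10+o(1)}$, which eventually exceeds the suggested thresholds $n^{-1/7}$ and $n^{-1/8}$. The test is nevertheless valid.

**Theorem 3.1.** *Suppose $\sqrt n\,t_n/\log n\to\infty$.*

*(i) If $\kappa_n\ge n^{-1/5}$ for all large $n$, then*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}P_F\big(\sqrt nD_n>\max(\kappa_n,\hat c_{1-\alpha}^*)\big)\le\alpha.$$

*(ii) For each $F\in\mathcal F$, $\ \limsup_{n\to\infty}P_F(\sqrt nD_n>\hat c_{1-\alpha}^*)\le\alpha$.*

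### 3.2. Comparisons with Existing Results

Theorems 3.1 and 3.2 of Fang (2019) give pointwise and local size control. They assume the smoothness and curvature conditions of Theorem 1.1(ii) with $\tau=0$, and a regularity condition on a limiting quantile. Theorem 3.1 above needs none of these, and covers every tuning sequence in Fang's simulations. On the other hand, Fang also treats $L^p$ statistics and requires only $\sqrt nt_n\to\infty$ as a lower bound on the step size. The test itself is unchanged, so its power is unaffected.

Size can also be controlled with critical values from the least favorable uniform law (Durot, 2003; Kulikov and Lopuhaä, 2008; Beare, 2021), but these do not adapt to $F$. Our use of convexity follows Fang and Santos (2019) and Hong and Li (2018). The additional difficulty is that the statistic may tend to zero at an unknown rate. Theorem 2.1 lets us measure every error relative to that rate.

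## 4. Conclusion

One deterministic functional describes the quantiles, the mean and the almost sure envelopes of the Kiefer–Wolfowitz distance for every continuous concave distribution function. It shows when the classical rate holds, gives the optimal rate when the curvature vanishes, and leads to uniform size control for a bootstrap test. We have not identified the constant in the lower limit of Theorem 2.2, nor treated $L^p$ distances.

## Appendix A: Proofs of Main Results

By (2.1), $\phi$ is subadditive and positively homogeneous, vanishes on concave functions, and satisfies $|\phi(g)-\phi(h)|\le2\|g-h\|_\infty$. In particular, $a\mapsto\phi(aF+g)$ is nonincreasing. When applying Lemma 2.1(ii), we use that for $A\ge1$ both $\log(1+Ak/s)$ and $\log(1+k/s^A)$ are at most $A\log(1+k/s)$. Two deterministic lemmas, A.1 and A.2, appear at the end and rely only on the proof of Lemma 2.1.

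We may write $\mathbb F_n=\mathbb U_n\circ F$, with $\mathbb U_n$ a uniform empirical distribution function. We use the following published results.

**Strong approximation** (Komlós, Major and Tusnády, 1975, Theorems 3 and 4). For each $n\ge2$, $\mathbb U_n$ can be coupled with a Brownian bridge $B$ so that
$$P\big(\|\sqrt n(\mathbb U_n-\mathrm{id})-B\|_\infty>Cn^{-1/2}\log n\big)\le Cn^{-2}.\tag{K1}$$
The whole sequence can be coupled with independent Brownian bridges $B_i$ so that
$$\Big\|n(\mathbb U_n-\mathrm{id})-\sum_{i\le n}B_i\Big\|_\infty=O(\log^2n)\quad\text{almost surely}.\tag{K2}$$

**Nazarov's inequality** (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Let $(\xi_1,\ldots,\xi_N)$ be centered Gaussian with variances at least $\sigma^2>0$. For all real $m_j,x$ and all $h>0$,
$$P\big(x<\max_j(\xi_j-m_j)\le x+h\big)\le h(\sqrt{2\log N}+2)/\sigma.\tag{N}$$

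### Proof of Lemma 2.1

**Step 1: Splitting a flat interval.** For every affine function $a$,
$$\delta(J)\le\operatorname{osc}_J(F-a).\tag{A.1}$$
In particular $\delta(J)\le\mu(J)$, so $\omega_k(\epsilon)\ge\epsilon$ whenever $k\epsilon<1$.

Let $I$ be $K\epsilon$-flat with $K\ge1$. The difference between $F$ and its chord has total variation at most $2K\epsilon$ on $I$. Cut $I$ into $\lceil2K\rceil\le3K$ intervals of equal mass. By (A.1), one of them is $\epsilon$-flat. Thus
$$I\text{ contains an $\epsilon$-flat interval of mass at least }\frac{\mu(I)}{3K},\qquad\omega_k(K\epsilon)\le3K\omega_k(\epsilon).\tag{A.2}$$

**Step 2: Intervals and triples.** The endpoints and midpoint of an $\epsilon$-flat interval $J$ form its *midpoint triple*, which has $v=\mu(J)/4$ and $d\le\epsilon$. Hence
$$\rho_k(t)\ge\tfrac12t\sqrt{\omega_k(\epsilon)}-\epsilon.\tag{A.3}$$
Conversely, if $t\sqrt{v(T)}-d(T)\ge\epsilon>0$, then the span of $T$ contains an $\epsilon$-flat interval $J$ with
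$$\mu(J)\ge\frac{\epsilon(\epsilon+d(T))}{6t^2}.\tag{A.4}$$

To prove this, suppose $\lambda^2\mu([x,y])\ge v/2$; the other case is symmetric. Let $h$ be $F$ minus its chord over $[x,z]$. It is concave and nonnegative there, with $h(y)=d$ and $h(z)=0$. So $0\le h\le d/\lambda$ on $[x,y]$. With $K\equiv(\epsilon+d)/(\lambda\epsilon)\ge1$, the interval $[x,y]$ is therefore $K\epsilon$-flat, and its mass is at least $K^2\epsilon^2/(2t^2)$. Now (A.2) gives (A.4).

**Step 3: Parts (i) and (ii).** Positivity follows from (A.3) with $\epsilon$ small. The upper bound in (i) follows from $\rho_k(t)\le t/\sqrt k$.

Since $d\ge0$, we have $\rho_k(at)\le a\rho_k(t)$ for $a\le1$. Next let $0<\eta<1/100$, and suppose $(1+\eta)t\sqrt{v(T)}-d(T)\ge\epsilon>0$.

- If $d\le99\epsilon$, then $t\sqrt v-d\ge\epsilon-\eta(\epsilon+d)\ge(1-100\eta)\epsilon$.
- If $d>99\epsilon$, then (A.4) gives an $\epsilon$-flat interval in the span of $T$ with mass at least $100\epsilon^2/\{6(1+\eta)^2t^2\}\ge16\epsilon^2/t^2$. Its midpoint triple has $t\sqrt v-d\ge\epsilon$.

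Hence $\rho_k(t)\ge(1-100\eta)\rho_k((1+\eta)t)$. For $a>1$, iterate with $1+\eta=a^{1/m}$ and let $m\to\infty$. This gives $\rho_k(at)\le a^{100}\rho_k(t)$, and (ii) follows.

**Step 4: Part (iii).** Put $t_k^2\equiv2\log(1+k/s)/n$. If $n\epsilon^2\le\omega_k(\epsilon)\log(1+k/s)$, then (A.3) gives $\rho_k(3t_k)\ge(3/\sqrt2-1)\epsilon>\epsilon$. Conversely, if $\rho_k(t_k/4)>\epsilon$, then (A.4) gives $\omega_k(\epsilon)\log(1+k/s)\ge\frac43n\epsilon^2$. ∎

### Proof of Theorem 2.1

For real $n>0$, let $Z_n\equiv\phi(F+n^{-1/2}W\circ F)$. Write $R\equiv R_n(s)$ and $L_k\equiv\log(1+k/s)$. By (A.3), $\omega_k(R)\le8nR^2/L_k$. So by (A.2),
$$\omega_k(KR)\le24KnR^2/L_k\qquad(K\ge1).\tag{A.5}$$

**Step 1: A coarse upper bound.** Take the cells of Lemma A.1 at level $\epsilon=KR$, with ordered masses $p_1\ge p_2\ge\cdots$. Let $\mathcal E$ be the event that $n^{-1/2}W\circ F$ has oscillation at most $KR/2$ on every cell. We claim that, for an absolute $K$,
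$$P(Z_n\le KR_n(s))\ge P(\mathcal E)\ge e^{-s}.\tag{A.6}$$
The first inequality is Lemma A.1(ii).

Let $\psi(u)\equiv-\log P(\sup_{[0,1]}W^2\le u)$. The classical small ball estimate $\psi(u)\sim\pi^2/(8u)$ as $u\downarrow0$, together with $P(\sup_{[0,1]}W^2>u)\le2e^{-u/2}$, gives $\psi(u)\le Cu^{-1}e^{-u/4}$ for all $u>0$. By independence of increments, Lemma A.1(i) and (A.5),
$$-\log P(\mathcal E)\le\sum_{k:\,p_k>0}\psi(u_k),\qquad u_k\equiv\frac{nK^2R^2}{16p_k}\ge\frac{KL_k}{384}.$$
Let $K\ge3072$. The terms with $k>s$ have $L_k\ge\log2$, so their sum is at most $CK^{-1}\sum_k(1+k/s)^{-2}\le Cs/K$.

If $m\equiv\lfloor s\rfloor\ge1$, then $L_m\ge\log(3/2)$. By Lemma A.1(i) and (A.5), the remaining terms sum to at most
$$\frac{C\sum_{k\le m}p_k}{nK^2R^2}\le\frac{Cm\,\omega_m(KR)}{nK^2R^2}\le\frac{Cs}K.$$
A large $K$ gives (A.6). Fix this $K$.

**Step 2: The sharp upper bound.** We show that for $A>1$,
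$$P(Z_{An}>AR_n(s))\le C_As.\tag{A.7}$$
We may assume $s\le1$. Put $\theta\equiv(A-1)/5$ and $M\equiv C_1nR^2$, where $C_1\equiv48K/\log2$. Two cells have total mass at most $M$ by (A.5). So on $\mathcal E$, Lemma A.1(ii) gives
$$Z_{An}=\sup_{T\in\mathcal T}\big\{(An)^{-1/2}\ell_T(W\circ F)-d(T)\big\}^+,$$
where $\mathcal T$ consists of the triples whose span has mass in $(0,M]$.

For $j\ge1$, let $\mathcal T_j$ be the set of $T\in\mathcal T$ with
$$j-1<\frac{n\{(1+\theta)R+d(T)\}^2}{2v(T)}\le j.$$
If $\mathcal T_j$ contains $k$ disjoint triples, then $\rho_k(\sqrt{2j/n})>R$. This forces $j>L_k$, and hence $k<se^j$. Every member of $\mathcal T_j$ overlaps a member of a maximal disjoint subfamily. So there are fewer than $se^j$ intervals $U\subset[0,1]$, each of length at most $3M$, such that every $T\in\mathcal T_j$ has $[F(x),F(z)]$ inside one of them.

Cut each $U$ into $m_j\equiv\lceil48C_1j/\theta^2\rceil$ equal pieces. On a given piece, the oscillation of $W$ exceeds $\theta\sqrt nR$ with probability at most
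$$2\exp\{-\theta^2m_j/(24C_1)\}\le2e^{-2j}.$$

Classify the triples belonging to $U$ by the pieces containing $F(x),F(y),F(z)$ and by $\lceil m_j\lambda\rceil$. There are at most $m_j^4$ classes. If no piece has oscillation above $\theta\sqrt nR$, then $\ell_T(W\circ F)$ varies by at most $3\theta\sqrt nR$ within a class. Indeed, moving the three points costs at most $2\theta\sqrt nR$, and changing $\lambda$ costs at most $m_j^{-1}\operatorname{osc}_UW\le\theta\sqrt nR$.

In each nonempty class choose $T'$ with $d(T')$ within $\theta R$ of the infimum of $d$ over the class. The Gaussian tail bound gives
$$P\big((An)^{-1/2}\ell_{T'}(W\circ F)-d(T')>(1+\theta)R\big)\le e^{-A(j-1)}.$$
On $\mathcal E$, and outside all these exceptional events, $Z_{An}\le(1+5\theta)R=AR$. Since $P(\mathcal E^c)\le s$,
$$P(Z_{An}>AR)\le s+\sum_{j\ge1}se^j\big\{2m_je^{-2j}+m_j^4e^{-A(j-1)}\big\}\le C_As.$$

**Step 3: The lower bound.** We show that for $A>1$,
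$$P(Z_{n/A}<R_n(s))\le e^{-c_As}.\tag{A.8}$$
Fix $0<\epsilon<R$. For some $k$ there are $k$ disjoint triples with $\sqrt{2L_kv(T_i)/n}-d(T_i)>\epsilon$. For disjoint triples, the variables $\xi_T\equiv\ell_T(W\circ F)/\sqrt{v(T)}$ are independent and standard normal.

Suppose $k\ge s$. Then $Z_{n/A}>\epsilon$ as soon as some $\xi_{T_i}\ge\sqrt{2L_k/A}$. Each of these events has probability at least $c_Ae^{-L_k}$, and $ke^{-L_k}\ge s/2$.

Suppose $k<s$. By (A.4) and $L_k\le k/s$, each span contains an $\epsilon$-flat interval of mass at least $n\epsilon^2s/(12k)$. Cut each into $\lceil s/k\rceil\le 2s/k$ parts of equal mass. We obtain at least $s$ disjoint midpoint triples with $v\ge n\epsilon^2/96$ and $d\le\epsilon$. Then $Z_{n/A}>\epsilon$ as soon as one of them has $\xi_T\ge20$.

In both cases $P(Z_{n/A}\le\epsilon)\le e^{-c_As}$. Letting $\epsilon\uparrow R$ gives (A.8).

Taking $A$ close to one in (A.7) and (A.8), and using Lemma 2.1(ii), we obtain for all real $n,s>0$,
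$$P(Z_n>(1+\eta)R_n(s))\le C_\eta s,\qquad P(Z_n<(1-\eta)R_n(s))\le e^{-c_\eta s}.\tag{A.9}$$

**Step 4: Passing to the sample.** Let $B(u)\equiv W(u)-uW(1)$ and $V_n\equiv\phi(F+n^{-1/2}B\circ F)$. For $\theta\in(0,1)$, the event $|W(1)|\le\theta\sqrt n$ fails with probability at most $2e^{-n\theta^2/2}$. On this event,
$$(1+\theta)Z_{(1+\theta)^2n}\le V_n\le(1-\theta)Z_{(1-\theta)^2n}.$$
Choose $\theta$ small in terms of $\eta$. Then (A.9), applied with $\eta/2$, and Lemma 2.1(ii) give
$$P(V_n>(1+\eta)R_n(s))\le C_\eta(s+n^{-2}),\qquad P(V_n<(1-\eta)R_n(s))\le e^{-c_\eta s}+C_\eta n^{-2}.\tag{A.10}$$
Together with (K1), this proves (2.2) and (2.3).

**Step 5: The mean.** Taking $k=\lceil\sqrt n\rceil$ and $\epsilon=\log n/(2n)$ in the definition of $r_n(1)$, and using $\omega_k(\epsilon)\ge\epsilon$, shows that
$$R_n(1)\ge c\log n/n.\tag{A.11}$$
For $x\ge1$, Lemma 2.1(ii) gives $R_n(e^{-x})\le(3x)^{50}R_n(1)$. So (2.2) yields
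$$P(D_n>Cx^{50}R_n(1))\le C(e^{-x}+n^{-2}).$$
Integrating, and using $D_n\le1$ and (A.11), gives the upper bound on the mean.

For $n$ above an absolute constant, the lower bound follows from (2.3) with $\eta=1/2$ and $s$ a large absolute constant, since $R_n(s)\ge s^{-50}R_n(1)$. For the remaining $n$ it follows from Lemma 2.1(i). ∎

### Proof of Theorem 2.2

We combine (A.6) and (A.9) with the blocking arguments usual for laws of the iterated logarithm. Put $\overline R_n\equiv R_n(1/\log n)$ and $\underline R_n\equiv R_n(\log\log n)$. By Lemma A.2(ii), for large $n$,
$$\overline R_n\ge\underline R_n\ge c_F(\log n/n)^{2/3}.$$

In (K2), write $B_i(u)=W_i(u)-uW_i(1)$ with independent Brownian motions $W_i$, and let $S_n\equiv\sum_{i\le n}W_i\circ F$. Since $\sum_{i\le n}W_i(1)=o(n)$, for each $\theta\in(0,1)$ we have almost surely
$$\phi((1+\theta)nF+S_n)-o(n\underline R_n)\le nD_n\le\phi((1-\theta)nF+S_n)+o(n\underline R_n).\tag{A.12}$$

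For $a>0$, the variable $\phi(aF\pm(S_{l+m}-S_l))$ has the law of $aZ_{a^2/m}$. Lévy's reflection argument gives
$$P\big(\max_{j\le m}\phi(aF+S_j)>x\big)\le2P(\phi(aF+S_m)>x).\tag{A.13}$$
Indeed, if $j$ is the first index at which $x$ is exceeded, then $S_m$ and $2S_j-S_m$ have the same conditional law. By convexity, at least one of them gives a value above $x$.

**Step 1: The upper limit is at most one.** Let $n_i\equiv\lceil(1+\theta)^i\rceil$, $a_i\equiv(1-\theta)n_i$, $\nu_i\equiv a_i^2/n_{i+1}$ and $s_i\equiv(\log n_i)^{-1-\theta}$. The $s_i$ are summable. By (A.9), (A.13) and the Borel–Cantelli lemma, eventually
$$\max_{n\le n_{i+1}}\phi(a_iF+S_n)\le(1+\theta)a_iR_{\nu_i}(s_i)\le n_iR_{\nu_i}(s_i).$$
For $n_i\le n\le n_{i+1}$, we have $\phi((1-\theta)nF+S_n)\le\phi(a_iF+S_n)$. Also $R_{\nu_i}(s_i)\le A_i^{50}\overline R_n$, where
$$A_i\equiv(1+\theta)n_{i+1}/\nu_i\to(1+\theta)^3(1-\theta)^{-2}.$$
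Apply (A.12) and let $\theta\downarrow0$.

**Step 2: Short blocks are negligible.** Let $n_i$ be either $i^i$ or $\lceil e^{\sqrt i}\rceil$, so that $\log\log n_i\asymp\log i$. Put $m_i\equiv\lceil n_i/\sqrt i\rceil$. For any $\theta>0$ and any integers $l_i\ge0$, almost surely
$$\max_{m\le m_i}\phi\big(\theta n_iF\pm(S_{l_i+m}-S_{l_i})\big)=o(n_i\underline R_{n_i}).\tag{A.14}$$
Indeed, by (A.9) and (A.13), the left side is eventually at most $2\theta n_iR_{\theta^2n_i^2/m_i}(i^{-2})$. For all $k$,
$$\log(1+ki^2)\le C(\log i)^2\log(1+k/\log\log n_i).$$
So Lemma 2.1(ii) applies with $A=C_\theta(\log i)^2/\sqrt i\to0$.

**Step 3: Independent blocks.** Let $n_i\equiv i^i$ and $\Delta_i\equiv S_{n_i}-S_{n_{i-1}}$. Since $n_{i-1}\le m_i$, subadditivity, (A.12) and (A.14) give, for $\theta<1/2$,
$$\phi((1+2\theta)n_iF+\Delta_i)-o(n_i\underline R_{n_i})\le n_iD_{n_i}\le\phi((1-2\theta)n_iF+\Delta_i)+o(n_i\underline R_{n_i}).$$
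The $\Delta_i$ are independent. The two main terms have the laws of $(1\pm2\theta)n_iZ_{\nu_i^\pm}$, where $\nu_i^\pm\sim(1\pm2\theta)^2n_i$.

Apply the second bound of (A.9) with $s=1/\log n_i=1/(i\log i)$, which is not summable. The second Borel–Cantelli lemma and Lemma 2.1(ii) give
$$\limsup D_n/\overline R_n\ge(1-\theta)(1+2\theta)^{-99}.$$
Letting $\theta\downarrow0$ completes the proof of the first assertion.

Next take $\theta=1/4$ and apply (A.6) with $s=\log i$. As $\sum_i1/i=\infty$, infinitely often
$$\phi(n_iF/2+\Delta_i)\le Kn_iR_{\nu_i^-}(\log i)\le Cn_i\underline R_{n_i}.$$
Hence $\liminf D_n/\underline R_n\le C$.

**Step 4: The lower limit is at least $c$.** Let $n_i\equiv\lceil e^{\sqrt i}\rceil$, so that $n_{i+1}-n_i\le m_i$ for large $i$. For $n_i\le n\le n_{i+1}$, (A.12) with $\theta=1/2$ and (A.14) give
$$\phi(3n_iF+S_{n_i})\le\phi(2n_iF+S_n)+\phi(n_iF-(S_n-S_{n_i}))\le nD_n+o(n_i\underline R_{n_i}).$$
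Apply (A.9) with $\eta=1/2$ and $s=2\log i/c_{1/2}$. By the Borel–Cantelli lemma, the left side is eventually at least $\frac32n_iR_{9n_i}(s)\ge cn_i\underline R_{n_i}$. Since $\underline R_n\le\underline R_{n_i}$ and $n_{i+1}/n_i\to1$, the claim follows. ∎

### Proof of Corollary 2.1

For large $n$, we have $R_n(\log n)\le\underline R_n\le\overline R_n\le R_n(1/n)$. Combine Theorem 2.2, Lemma 2.1(iii) and Lemma A.2(ii)–(iii), and let $b\downarrow\beta_*$. ∎

### Proof of Corollary 2.2

Here constants may depend on $\tau,b,b'$. Put $q\equiv\tau+2$, so that $\gamma=q/(2q-1)$, and let
$$H(s)\equiv\sup_kk^{-\tau/q}\log(1+k/s).$$
Since $0<\tau/q<1$, we have $H(s)\asymp\log(1+1/s)$ for $s\le1$ and $H(s)\asymp s^{-\tau/q}$ for $s\ge1$. In both ranges, $k=\lceil s\rceil$ attains the supremum up to a constant factor.

(i) Consider $k$ disjoint $\epsilon$-flat intervals, shrunk to a common mass $p$. The middle thirds of their images under $F$ have total length $kp/3$. The integral of $\beta$ over their union is therefore at least $c(kp)^{1+\tau}$, and over one of them it is at least $ck^\tau p^{1+\tau}$. As $kp\le1$, Lemma A.2(i) gives $\epsilon\ge ck^\tau p^q$. Hence
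$$\omega_k(\epsilon)\le C(\epsilon k^{-\tau})^{1/q},\qquad r_n(s)\le C(H(s)/n)^\gamma.$$
Apply Theorems 2.1 and 2.2 with $s=1$, $1/\log n$ and $\log\log n$.

(ii) For these values of $s$, take $k=\lceil s\rceil$, $\epsilon=c_0(H(s)/n)^\gamma$ and $p=\{\epsilon/(b'k^\tau)\}^{1/q}$. Then $w\equiv kp\to0$. Cut the interval of length $w$ into $k$ equal parts. By Lemma A.2(i), their images under $F^{-1}$ have $\delta\le b'w^\tau p^2=\epsilon$. Thus
$$\omega_k(\epsilon)\log(1+k/s)\ge c\epsilon^{1/q}H(s)\ge n\epsilon^2$$
if $c_0$ is small. So $r_n(s)\ge c_0(H(s)/n)^\gamma$ for large $n$, and the same theorems apply.

(iii) The first claim holds with $u_0=1$, because $\beta(u)\ge\bar\beta(1-u)$ and $\bar\beta$ is nondecreasing. For the second, set
$$\beta(u)\equiv(1-u)^\tau+\frac{\pi\max\{0,-\sin(\pi\log_2(1-u))\}}{1-u},\qquad Q(u)\equiv\int_0^u\exp\Big(\int_0^t\beta\Big)\mathrm dt.$$
The second term of $\beta$ vanishes when $1-u\in[4^{-i},2\cdot4^{-i}]$, $i\ge1$, and has integral $\log4$ over each gap between these intervals. So $Q'(u)\asymp1/(1-u)$, and $Q$ maps $[0,1)$ onto $\mathbf R_+$.

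The function $F\equiv Q^{-1}$ is strictly concave and twice continuously differentiable on $\mathbf R_+$, with $-f'/f^2=\beta\circ F$. For $\epsilon\le1/4$ we have $\epsilon^\tau\le\bar\beta(\epsilon)\le(4\epsilon)^\tau$. Also $\int_0^\infty|f'|^{1/2}=\int_0^1\beta^{1/2}<\infty$. Finally, if $4^{-i-1}<w\le4^{-i}$, then $\beta\le(8w)^\tau$ on $[1-2\cdot4^{-i},1-4^{-i}]$, which gives the hypothesis of (ii). ∎

### Proof of Theorem 2.3

With probability at least $1-n^{-2}$, for all $0\le u\le u+p\le1$,
$$|\mathbb U_n(u+p)-\mathbb U_n(u)-p|\le C\big\{\sqrt{p\log n/n}+\log n/n\big\}.\tag{A.15}$$
For endpoints in $n^{-1}\mathbf Z$ this follows from Bernstein's inequality and a union bound. It extends to all endpoints by monotonicity.

(i) For each $\eta>0$, right continuity at zero gives $G(x)\le\eta+ax$ for some $a$. So $F=\mathcal MG$ has $F(0+)=0$ and is a concave distribution function. Also $\|F-G\|_\infty=\phi(G)$. By (A.15),
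$$E|\phi(\mathbb U_n\circ G)-\phi(\mathbb U_n\circ F)|\le C\{\phi(G)+\log n/n\}.$$
By (2.1), $ED_n\ge\sup_TE\ell_T(\mathbb F_n)=\phi(G)$. These two inequalities and Theorem 2.1 for $F$ give the claim.

(ii) Here $C$ may depend on the sequence $\mu_n$. By the Cauchy–Schwarz inequality, every interval $J$ satisfies
$$|\sqrt{\mu_n(J)}-\sqrt{\mu(J)}|\le C\sqrt{\log n/n}.$$
Let $R\equiv R_n(1/n)$, and take the cells of Lemma A.1 at level $KR$. By (A.5), each has mass at most $24KnR^2/\log n$. On the event (A.15), and using (A.11), the oscillation of $\mathbb F_n-F$ on each cell is therefore at most $C(\sqrt K+1)R$. This is at most $KR/2$ for large $K$. Lemma A.1(ii) gives $P(D_n>KR)\le n^{-2}$, and the Borel–Cantelli lemma finishes the proof. ∎

### Proof of Theorem 3.1

By Corollary 2.1, for fixed $F$ we eventually have $\sqrt nD_n>n^{-1/5}$ almost surely. So (ii) follows from (i), and it suffices to prove (i) with $\kappa_n=n^{-1/5}$. All order symbols below are uniform in $F\in\mathcal F$. Put
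$$\Psi(g)\equiv\phi(\sqrt nF+g),\quad\mathbb G_n\equiv\sqrt n(\mathbb F_n-F),\quad\theta_n\equiv\frac1{\sqrt nt_n},\quad\epsilon_n\equiv n^{-2/9}.$$
The statistic is $\Psi(\mathbb G_n)$. With $B$ from (K1), let $V\equiv\Psi(B\circ F)$, which has the law of $\sqrt nV_n$. With probability $1-o(1)$, $|\Psi(\pm\mathbb G_n)-\Psi(\pm B\circ F)|\le\epsilon_n$.

Fix $\alpha'\in(\alpha,1)$. Let $q_n$ be the smallest $(1-\alpha')$-quantile of $V$, and let $x_n\equiv\max(q_n,\kappa_n)$. The second bound in (A.10) gives $q_n\ge\sqrt nR_n(s_0)/2$ for large $n$, with $s_0$ depending only on $\alpha'$. The first bound and Lemma 2.1(ii) then give $V=O_p(q_n)$. Hence, by symmetry of $B$,
$$\Psi(\pm\mathbb G_n)=O_p(x_n).\tag{A.16}$$

**Step 1: A lower bound on the critical value.** The triangle inequality gives
$$\Gamma_n^*\ge\phi(\mathbb F_n/t_n+\mathbb G_n^*)-\theta_n\Psi(\mathbb G_n).$$
For $\theta_n\le1/2$, apply subadditivity to the identity
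$$\sqrt nF+\mathbb G_n^*=(\mathbb F_n/t_n+\mathbb G_n^*)+\theta_n(\sqrt nF-\mathbb G_n)+(1-2\theta_n)\sqrt nF.$$
We obtain
$$\Gamma_n^*\ge\Psi(\mathbb G_n^*)-\theta_n\{\Psi(\mathbb G_n)+\Psi(-\mathbb G_n)\}.\tag{A.17}$$

Write $\mathbb F_n^*=\mathbb U_n^*\circ\mathbb F_n$, and couple $\mathbb U_n^*$ with a bridge $B^*$ by (K1), both independent of the data. The event $\|\mathbb F_n-F\|_\infty\le n^{-1/2}\log n$ has probability $1-o(1)$. On it, Lévy's modulus of continuity gives, conditionally on the data,
$$\|\mathbb G_n^*-B^*\circ F\|_\infty=O_p(n^{-1/4}\log n)=o_p(\epsilon_n).$$
So the conditional probability that $\Psi(\mathbb G_n^*)\le q_n-2\epsilon_n$ is at most $1-\alpha'+o(1)<1-\alpha$. By (A.16) and (A.17),
$$\hat c_{1-\alpha}^*\ge q_n-2\epsilon_n-O_p(\theta_nx_n).$$

Let $\eta_n\equiv(\theta_n/\log n)^{1/2}+3\epsilon_n/\kappa_n$. Then $\theta_n=o(\eta_n)$ and $\eta_n\log n\to0$. The rejection probability is therefore at most
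$$P(V>(1-\eta_n)x_n)+o(1)\le\alpha'+P((1-\eta_n)x_n<V\le x_n)+o(1).\tag{A.18}$$

**Step 2: Anti-concentration.** Cut $[0,1]$ into $n$ equal pieces, and classify triples by the pieces containing $F(x),F(y),F(z)$ and $\lambda$. There are at most $N\equiv n^4$ classes. In each, choose $T_j$ with $d(T_j)$ within $1/n$ of the infimum over the class. Put
$$\xi_j\equiv\ell_{T_j}(B\circ F),\qquad V'\equiv\max_j\{\xi_j-\sqrt nd(T_j)\}.$$
As in Step 2 of the proof of Theorem 2.1, $V-V'$ is nonnegative and at most $n^{-1/2}$ plus three times the largest oscillation of $B$ on a piece. So $V-V'\le\epsilon_n\le\eta_nx_n$ with probability $1-o(1)$.

With probability at least $1-1/N$, every $\xi_j$ with variance below $x_n^2/(16\log N)$ is at most $x_n/2$. Since $d\ge0$, these indices then cannot produce a value of $V'$ above $(1-2\eta_n)x_n$, for large $n$. Applying (N) to the other indices gives
$$P((1-2\eta_n)x_n<V'\le x_n)\le1/N+C\eta_n\log N\to0.$$
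Thus (A.18) is at most $\alpha'+o(1)$. Let $\alpha'\downarrow\alpha$. ∎

### Two deterministic lemmas

**Lemma A.1.** *Let $F$ be as in Assumption 2.1 and $\epsilon>0$. Then $\mathbf R_+$ is the union of finitely many consecutive closed intervals $I_1,\ldots,I_N$, called cells, with the following properties.*

*(i) Their ordered masses $p_1\ge p_2\ge\cdots$, with $p_k=0$ for $k>N$, satisfy $p_m\le\omega_m(\epsilon)$ and $\sum_{k\le m}p_k\le2m\,\omega_m(\epsilon)$ for all $m$.*

*(ii) Let $g$ be upper semicontinuous, with oscillation at most $\epsilon/2$ on every cell. Then $\phi(F+g)$ is the supremum of $\ell_T(F+g)^+$ over triples lying in at most two adjacent cells, and $\phi(F+g)\le\epsilon$.*

*Proof.* The map $b\mapsto\delta([a,b])$ is continuous and nondecreasing on $(a,\infty)$, with limits $0$ and $1-F(a)$. Start from $a_0=0$. If $1-F(a_{j-1})>\epsilon$, choose $I_j=[a_{j-1},a_j]$ with $\delta(I_j)=\epsilon$. Otherwise stop, with $N=j$ and $I_N=[a_{j-1},\infty)$. Bounded cells have mass at least $\epsilon$, so the construction ends.

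(i) Every compact subinterval of a cell is $\epsilon$-flat, so $p_m\le\omega_m(\epsilon)$. For the same reason, $\sum_k\lfloor p_k/w\rfloor<m$ whenever $w>\omega_m(\epsilon)$. Hence $\sum_{k\le m}p_k\le2mw$, and we let $w\downarrow\omega_m(\epsilon)$.

(ii) Fix $j<N$. Let $h$ be $F$ minus the affine extension of its chord over $I_j$. Then $h$ is concave, vanishes at both ends of $I_j$, and equals $\epsilon$ at some $y_j\in I_j$. It is monotone on each side of $I_j$. By (A.1), it changes by at least $\epsilon$ across every other bounded cell. So on $I_{j\pm m}$, $m\ge1$,
$$h\le h(y_j)-m\epsilon,\qquad g\le g(y_j)+(m+1)\epsilon/2\le g(y_j)+m\epsilon.$$
Therefore $h+g$ attains its maximum over $\mathbf R_+$ at some $b_j\in I_j$. In other words, an affine majorant of $Y\equiv F+g$ touches $Y$ at $b_j$. So $(b_j,Y(b_j))$ lies on or above every chord of $Y$ whose span contains $b_j$.

Suppose $\ell_T(Y)>0$. Then $y\ne b_j$. If $b_j$ lies in $(x,y)$ or in $(y,z)$, moving $x$ or $z$, respectively, to $b_j$ does not decrease $\ell_T(Y)$. After finitely many moves $(x,z)$ contains no $b_j$, and then $T$ lies in at most two adjacent cells. For such a triple, $\ell_T(Y)\le\ell_T(g)\le\epsilon$. ∎

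**Lemma A.2.** *Let $F$ be as in Assumption 2.1.*

*(i) If $I$ is a compact interval with $F(I)=[u,u+p]$ and $p>0$, then*
$$\delta(I)\ge\frac p8\min\Big\{1,\int_{u+p/3}^{u+2p/3}\beta\Big\}.$$
*If moreover $0<u<u+p<1$, then $\delta(I)\le p\{\Lambda(u+p)-\Lambda(u)\}$.*

*(ii) If $b>\beta_*$, then $r_n(\log n)\ge b^{-1/3}\{\log n/(4n)\}^{2/3}$ for large $n$.*

*(iii) If $\beta_*>0$, then $r_n(1/n)\le6\beta_*^{-1/3}(\log n/n)^{2/3}$ for large $n$.*

*Proof.* (i) Write $I=[x_0,x_3]$, and let $x_i\equiv F^{-1}(u+ip/3)$ for $i=1,2$. Let $\bar f$ be the slope of the chord over $I$. The number $\Delta\equiv\log\{f(x_1)/f(x_2)\}$ is at least the displayed integral, because $\Lambda$ is nondecreasing.

If $\bar f\le e^{-\Delta/2}f(x_1)$, then
$$\delta(I)\ge\int_{x_0}^{x_1}(f-\bar f)\ge(1-e^{-\Delta/2})p/3.$$
Otherwise $\bar f\ge e^{\Delta/2}f(x_2)$, and
$$\delta(I)\ge\int_{x_2}^{x_3}(\bar f-f)\ge(e^{\Delta/2}-1)p/3.$$
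Both bounds are at least $p\min(1,\Delta)/8$. For the upper bound, (A.1) gives
$$\delta(I)\le\int_I\{f-f(x_3)\}\le p\{1-f(x_3)/f(x_0)\}\le p\{\Lambda(u+p)-\Lambda(u)\}.$$

(ii) We have $\Lambda'<b$ on a set of positive measure. So there are $p_0>0$ and a set $S\subset(0,1-p_0)$ of measure $m_0>0$ such that $\Lambda(u+p)-\Lambda(u)\le bp$ for all $u\in S$ and $0<p\le p_0$.

A maximal $p$-separated subset of $S$ has $k\ge m_0/(2p)$ points. By (i), $\omega_k(bp^2)\ge p$. Take $p=\{\log n/(4nb^2)\}^{1/3}$. For large $n$,
$$n(bp^2)^2=\tfrac14p\log n\le p\log(1+k/\log n),$$
so $r_n(\log n)\ge bp^2$.

(iii) Suppose $n\epsilon^2\le\omega_k(\epsilon)\log(1+kn)$. If $k>n$, then $\omega_k\le1/k$ gives $\epsilon\le C\sqrt{\log n}/n$. If $k\le n$, then (i) gives
$$n\epsilon^2\le3\max\{8\epsilon,(24\epsilon/\beta_*)^{1/2}\}\log n.$$
Hence $\epsilon\le\max\{24\log n/n,\ 6\beta_*^{-1/3}(\log n/n)^{2/3}\}$. ∎
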